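# Physics Informed Interpolation with Misspecified Priors:

Claude

*Autonomous unpublished manuscript*

## How Many Measurements Overrule a Wrong Expert?

### Abstract

A wide physics-informed neural network (PINN) can fit $n$ measurements exactly while satisfying a wrong differential equation exactly at $m$ collocation points. The loss weights then have no effect, and it is unclear whether the network follows the measurements or the expert who supplied the equation. We answer this for shallow networks of minimal weight and smooth linear elliptic equations in every dimension $d$. There is a sharp exponent $\gamma_*$ such that, for $n=m^\gamma$, the network converges to the truth if $\gamma>\gamma_*$ and to the expert's solution if $\gamma<\gamma_*$. For the usual residual, $\gamma_*=0$ when $d\le3$, $\gamma_*=1/8$ when $d=4$, and $\gamma_*=1-4/d$ when $d\ge5$. In up to three dimensions, polylogarithmically many measurements already suffice. Rewriting the same equation as a first-order system changes the outcome: the threshold becomes $m^{1/4}$ in the plane and $m^{1/3}$ in space.

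## Introduction

PINNs [1] combine measurements with equations supplied by experts, who may be wrong. Zhao, Ding, Atulya, Davis and Singh [2] argue that a wrong equation is forgotten as data accumulate if its weight in the loss decreases. Their convergence theorem assumes a network with *zero* empirical loss. But the set of such networks is the same for all positive loss weights. If the expert is forgotten, something else must be responsible. We ask when this happens, and how many measurements it takes.

Zero loss alone decides nothing, since minimizers of a collocation loss can be far from any solution [3, 4]. Residuals that are small only at the collocation points also occur in training [5]. Positive results for imperfect physics use tuned penalties or an assumed bound on the residual [3, 6]. Error bounds for minimum-norm networks treat samples of one fixed target [7], so that the norm stays bounded. Conflict between data and physics has been studied numerically in [8].

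The closest phenomenon we know is in graph-based semi-supervised learning, where scarce labels are fitted by spikes [9] and label-rate thresholds are known [10]. There the competing energy is an explicit quadratic form. Here the equation enters only through exact constraints, and the competition is created by the network's weights. To our knowledge, no threshold of this kind has been established for PINNs.

This paper contributes:

- The sharp exponent separating convergence to the truth from convergence to the expert, with error bounds on both sides. The expert's error need not be small.
- The least weight needed to fit contradictory data and physics, up to logarithmic factors.
- A separation between two equivalent formulations of one equation. In three dimensions, with the same samples and activation, they can converge to different functions.

## Background: Zero-Loss PINNs

Let $\Omega$ be the open unit ball of $\mathbb R^d$ and $u$ the true state. The expert proposes the equation $Lv=f$, where
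$$L=-\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla+c .$$
We consider two standard residual operators $\mathcal A$, indexed by their order $q$.

- **Direct form, $q=2$.** The network $h=h_0$ is scalar and $\mathcal Ah=Lh$. Put $J\varphi=\varphi$ and $F=f$.
- **System form [11], $q=1$.** The network is $h=(h_0,p)$, with values in $\mathbb R^{1+d}$, and
$$\mathcal Ah=\Big(\nabla h_0-p,\ -\sum_{i,j} a_{ij}\partial_ip_j+b\cdot p+ch_0\Big).$$
Put $J\varphi=(\varphi,\nabla\varphi)$ and $F=(0,f)$.

In both forms the prediction is $h_0$, and $\mathcal AJ\varphi=F$ is equivalent to $L\varphi=f$.

A *neuron* is $(\omega\cdot x+\beta)_+^k$ times an output coordinate vector, with $|\omega|=1$ and $|\beta|\le1$. A *network* is a finite combination $h=\sum_j\alpha_j\sigma_j$ of neurons. Its *weight* $\|h\|$ is the infimum of $\sum_j|\alpha_j|$ over its representations. The empirical misspecified loss of [2] is
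$$\frac1n\sum_{i=1}^n|h_0(x_t^i)-u(x_t^i)|^2+\frac{\lambda_r}{m}\sum_{i=1}^m|\mathcal Ah(x_r^i)-F(x_r^i)|^2+\frac{\lambda_b}{m_b}\sum_{i=1}^{m_b}|h_0(x_b^i)-u(x_b^i)|^2 ,$$
with $\lambda_r,\lambda_b>0$. We write $\hat h$ for any zero-loss network of minimal weight. This is the selection rule associated with a vanishing $\ell^1$ penalty on the outer layer.

## Convergence Under Exact Fitting

We assume the following.

- **Smoothness and ellipticity.** The functions $u,f,a_{ij},b,c$ are smooth on $\mathbb R^d$, and $(a_{ij})$ is symmetric positive definite. The Dirichlet problem for $L$ in $\Omega$ is uniquely solvable.
- **Misspecification.** The boundary values are correct, as in [2, Appendix C]. The expert's solution $v$, defined by $Lv=f$ in $\Omega$ and $v=u$ on $\partial\Omega$, differs from $u$. Fix any concentric ball $U$ of radius less than one on which $w:=v-u$ is not identically zero.
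- **Sampling.** The points are independent and uniform in $\Omega$ or on $\partial\Omega$. We take $n\le m$ and $m_b=\lceil m^{(d-1)/d}\rceil$. For $d=1$ both endpoints are used instead.
- **Activation.** Either $k=q+1$, or $k=3$ and $d\ge3$. Put $\nu=k-q$.

Two quantities govern the problem:
$$B=m^{\frac12+\frac{2\nu+1}{2d}},\qquad \theta=\min\Big\{n^{q/d},\ \ n\,m^{-\frac{d+1-2q}{2d}},\ \ n^{1/2}m^{-\frac{d-2q}{2d}}\Big\}.\tag{1}$$

Constants $C$ depend only on $d,L,f,u,U$ and may change between statements. Fix $\delta\in(0,1)$ and write $\Lambda=(\delta^{-1}\log m)^C$. The next three statements hold with probability at least $1-\delta$ whenever $m\ge n\ge n_0$, where $n_0$ depends only on these data and $\delta$.

**Lemma 1.1** *Zero-loss networks of minimal weight exist, and $\|\hat h\|\le\Lambda B\min\{1,\theta\}$.*

**Lemma 1.2** *Every zero-loss network $h$ satisfies*
$$\|h_0-v\|_{L^1(\Omega)}\le\Lambda\frac{1+\|h\|}{B},\qquad \|h_0-u\|_{L^1(U)}\le\Lambda\frac{1+\|h\|}{B\theta}+\frac C\delta\, n^{-q/d}.\tag{2}$$

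The proofs are in Appendices A and B. Up to logarithms, they show that departing from the expert costs weight at least $B$, departing from the truth costs at least $B\theta$, and the smaller price is attained.

**Theorem 1** *Every zero-loss network of minimal weight satisfies*
$$\|\hat h_0-u\|_{L^1(U)}\le\frac{\Lambda}{\theta},\qquad \|\hat h_0-v\|_{L^1(\Omega)}\le\Lambda\theta,\tag{3}$$
$$\Lambda^{-1}B\min\{1,\theta\}\le\|\hat h\|\le\Lambda B\min\{1,\theta\}.\tag{4}$$

*Proof.* Apply both lemmas with $\delta/2$. By (1), $\theta\le n^{q/d}$ and $B\min\{1,\theta\}\ge m^{1/d}$. Substituting Lemma 1.1 into (2) therefore gives (3). For large $n_0$, the last term of (2) is at most $\frac12\|w\|_{L^1(U)}$. Adding the two inequalities in (2) then gives
$$\tfrac12\|w\|_{L^1(U)}\le \frac{2\Lambda(1+\|\hat h\|)}{B\min\{1,\theta\}},$$
which yields the lower bound in (4). ∎

**Theorem 2** *Let $m\to\infty$ and $n=m^{\gamma+o(1)}\le m$, where $0<\gamma\le1$. Define*
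$$\gamma_*=\max\Big\{0,\ \frac{d+1-2q}{2d},\ \frac{d-2q}{d}\Big\}.$$

1. *If $\gamma>\gamma_*$, then $\hat h_0\to u$ in $L^1(U)$ in probability.*
2. *If $\gamma<\gamma_*$, then $\hat h_0\to v$ in $L^1(\Omega)$ in probability.*

*Moreover, if $d<2q$, the first conclusion holds whenever $(\log m)^{C}\le n\le m$, for a sufficiently large $C$.*

*Proof.* By (1), $\theta=m^{\tau+o(1)}$, with $\tau>0$ in the first case and $\tau<0$ in the second. If $d<2q$, then $n\le m$ gives $\theta=n^{q/d}$. Now apply (3). ∎

Table 1: The threshold exponent $\gamma_*$.

| Form | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Direct | $0$ | $0$ | $0$ | $1/8$ | $1-4/d$ |
| System | $0$ | $1/4$ | $1/3$ | $1/2$ | $1-2/d$ |

## Application to the Turning Model

The experts in [2] describe lathe vibration by a damped oscillator, and the experiment in its Appendix C supplies both endpoint values. Consider the idealization with a smooth signal and exact measurements. Any oscillator with a uniquely solvable two-point problem satisfies our assumptions, with $d=1$ and $q=2$. Theorem 1 gives
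$$\|\hat h_0-u\|_{L^1(U)}\le\Lambda n^{-2}.$$
The expert's frequency may be badly wrong, and $m$ may be any fixed power of $n$. The rate is still $n^{-2}$ up to logarithms, and no loss weight is tuned.

This convergence is not driven by a uniformly small residual. The bound in [2] treats Hölder seminorms of the network and of its image under the operator as constants. If they stayed bounded along a sequence of zero-loss networks, interior Schauder estimates would give local $C^2$ convergence to $u$. Passing to the limit at the collocation points would give $Lu=f$, so the expert would be right. Under misspecification the values converge while the second derivatives keep oscillating.

## When the Expert Wins: Analysis and Remedy

There are two natural ways to reach zero loss. One follows $u$ and adds a small ripple at each collocation point to produce the residual that the expert demands. The other follows $v$ and adds a narrow spike at each measurement. Lemmas 1.1 and 1.2 show that the cheaper of the two is optimal up to logarithms.

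Take $d=3$ and $k=3$. A spike of radius $m^{-1/3}$ costs about $m$ in either form. The ripples together cost about $m$ in the direct form, but $m^{4/3}$ in the system form. With $n\approx m^{1/4}$, the direct form therefore converges to $u$, while the system form converges to $v$.

The last two terms of $\theta$ come from two ways of building spikes. For $n<m^{1/d}$, their costs add. For larger $n$, a neuron can serve many spikes, and the costs add in squares. The second regime gives the balance $n\,(m^{-1/d})^{d-2q}\approx1$, which is the capacity scaling familiar from perforated domains [12]. The first regime produces the exponents $1/8$ and $1/4$ at $d=2q$, where that scaling would predict exponent zero.

Theorem 1 also gives a remedy. Keeping $m\asymp n$ yields error at most $\Lambda n^{-q/d}$ in every dimension and in both forms. Decreasing $\lambda_r$ leaves $\hat h$ unchanged.

## Conclusion

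For an exactly fitted shallow PINN of minimal weight, the choice between data and a wrong expert is determined by the two sample sizes, the dimension and the order of the residual. We found the threshold exponent exactly and the minimal weight up to logarithms. We do not claim that the error rates in (3) are optimal. Noisy measurements, wrong boundary values and the networks selected by gradient descent are not covered.

# Appendix

Throughout, $X\lesssim Y$ means $X\le C(\log m)^CY$, and $N=d+4$. We extend $u|_{\bar\Omega}$ and $v$ to smooth compactly supported functions on $\mathbb R^d$. From (1),
$$B\theta=\min\big\{Bn^{q/d},\ nm^{k/d},\ n^{1/2}m^{(2k+1)/(2d)}\big\}.\tag{5}$$

## A. Proof of Lemma 1.1

### From functions to networks

Write $|\Phi|_*\le A$ if $\Phi|_\Omega$ is an $L^2$ limit of networks of weight at most $A$. Neurons have uniformly Lipschitz derivatives up to order $q$, so such a limit also holds in $C^q(\bar\Omega)$.

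The loss depends on finitely many continuous linear functionals on $C^q(\bar\Omega)$. They map the neurons to a compact set in a finite-dimensional space, whose absolutely convex hull is compact. Consequently, if $\Phi$ has zero loss and $|\Phi|_*\le A$, then some network of weight at most $A$ has zero loss, and the minimal weight is attained.

A *bump* of height $A$ and radius $r\le1$ is a function $A\varphi((x-z)/r)$, where $z\in\bar\Omega$ and $\varphi$ is smooth, supported in the unit ball, with $\|\varphi\|_{C^N}\le C$. We claim that a sum $\Phi$ of bumps with disjoint supports satisfies
$$|\Phi|_*\le C\min\Big\{\sum_zA_zr_z^{-k},\ \Big(\sum_zA_z^2r_z^{-2k-1}\Big)^{1/2}\Big\}.\tag{6}$$

For the second bound we use [13, Theorem 1]: $|\Phi|_*\le C\|\Phi\|_{H^s(\mathbb R^d)}$ for $s=(d+2k+1)/2$. One bump has squared $H^s$ norm at most $CA^2r^{-2k-1}$. For integer $s$ the squared norms add. For fractional $s$, at most two bumps contribute to each difference in the Gagliardo seminorm, which costs only a factor of two.

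For the first bound it suffices to treat one bump. Fourier inversion in polar coordinates gives
$$\varphi(x)=\int_{S^{d-1}}\varphi_\omega(\omega\cdot x)\,d\omega,\qquad\widehat{\varphi_\omega}(\tau)=c_d|\tau|^{d-1}\hat\varphi(\tau\omega).$$
Both $\hat\varphi$ and its gradient are $O((1+|\xi|)^{-N})$. Hence the derivatives of $\varphi_\omega$ up to order $k$ are bounded. Also, the Fourier transform of $\varphi_\omega^{(k+1)}$ is bounded in $H^1(\mathbb R)$, so $\|\varphi_\omega^{(k+1)}\|_{L^1(\mathbb R)}\le C$.

Taylor's formula now writes $t\mapsto\varphi_\omega((t-\omega\cdot z)/r)$ on $[-1,1]$ as a polynomial of degree at most $k$ with coefficients $O(r^{-k})$, plus a mixture of the functions $(t+\beta)_+^k$ of total mass $O(r^{-k})$. The polynomials are spanned by
$$(t+\beta)^k=(t+\beta)_+^k+(-1)^k(-t-\beta)_+^k.$$
Integrating over $\omega$ proves (6).

### Separating the sample points

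Call the sample points of all three kinds *nodes*. For a node $z$, let $t_z$ be the smaller of $m^{-1/d}$ and the least radius of a closed ball about $z$ containing three nodes, $z$ included. Then $|t_z-t_{z'}|\le|z-z'|$.

Pair $z$ with $z'$ if $|z-z'|\le\min\{t_z,t_{z'}\}/10$. A node has at most one partner, and a paired node $z$ is at distance at least $t_z$ from every node outside its pair. An unpaired node $z$ is at distance greater than $t_z/11$ from every other node.

For each pair or singleton, choose either member $z$ as its center. Put $r_z=t_z/4$ for a pair and $r_z=t_z/44$ for a singleton. Each radius is at most a quarter of the distance from the center to any outside node. The resulting balls are therefore disjoint and contain no outside nodes. Let $\chi_z$ be a standard cutoff supported in the ball and equal to one on the concentric ball of half the radius. Then $\chi_z=1$ near every member of the group.

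Let $z$ be an interior node, and let $\xi=m^{1/d}r\le1$. If $z$ is farther than $r$ from $\partial\Omega$, the expected number of pairs of other nodes within distance $r$ is at most $C\xi^{2d}$. Otherwise, which has probability at most $C\xi$, it is at most $C\xi^{2d-2}$. Thus
$$\mathbb P(t_z<r)\le C\xi^{2d-1}.$$
Except with probability $Cm^{-2}$, all interior nodes have $t_z\ge m^{-4}$. Integrating the tail bound gives
$$\mathbb E\big[t_z^{-j};\,t_z\ge m^{-4}\big]\lesssim m^{j/d}\qquad(0<j\le2d-1).\tag{7}$$

### Local solutions

There is $r_0>0$ with the following property. For every $z\in\bar\Omega$, the equation $L\kappa=0$ has a solution in the ball of radius $r_0$ about $z$ with any prescribed value and gradient at $z$, and
$$\|\kappa\|_{C^{N+1}}\le C\big(|\kappa(z)|+|\nabla\kappa(z)|\big).$$
Indeed, after rescaling this ball to the unit ball, the operator tends to its frozen principal part as $r_0\to0$, uniformly in $z$. By Schauder theory, the solutions with boundary values $1,x_1,\dots,x_d$ tend to these affine functions in $C^{N+1}$. Their values and gradients at the center therefore form a uniformly invertible matrix. We take $n_0$ large enough that $m^{-1/d}$ is much smaller than $r_0$.

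### Following the measurements

For each group containing a collocation point, choose such a point $z$ as center. Subtract a local solution from $w$ to obtain $\psi_z$ with $\psi_z(z)=0$ and $\nabla\psi_z(z)=0$.

If $z$ has a partner $z'$ that is a measurement or boundary point, we also arrange that $\psi_z(z')=0$. To do so, subtract a multiple of a local solution that vanishes at $z$ and has unit gradient pointing toward $z'$. That solution is at least $|z'-z|/2$ at $z'$, while $\psi_z(z')=O(|z'-z|^2)$. The multiple is thus $O(r_z)$.

In all cases $L\psi_z=Lw$. On the support of $\chi_z$ we have $|\psi_z|\le Cr_z^2$ and $|\nabla\psi_z|\le Cr_z$, and the derivatives up to order $N+1$ are bounded. Hence $\chi_zJ\psi_z$ is a bump of height $r_z^q$, and
$$Ju+\sum_z\chi_zJ\psi_z$$
has zero loss.

For $d\ge2$, our assumption on $k$ gives $2\nu+1\le2d-1$. The second bound in (6), together with (7) and Markov's inequality, gives weight at most $\Lambda(m\cdot m^{(2\nu+1)/d})^{1/2}=\Lambda B$. For $d=1$ we have $\nu=1$, and the first bound in (6) gives $\Lambda m^2=\Lambda B$.

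### Following the expert

It remains to treat $\theta<1$, which forces $d\ge2q$. For each group containing a measurement point, choose such a point $z$ as center. If its partner is a collocation point, let $\psi_z$ be a local solution with value $w(z)$ and gradient zero at $z$. Otherwise let $\psi_z=w$. Then
$$Jv-\sum_z\chi_zJ\psi_z$$
has zero loss, and the sum consists of at most $n$ bumps of height one.

Since $k\le3\le2d-1$, the first bound in (6) and (7) give weight at most $\Lambda nm^{k/d}$. As $\theta<1$, the first entry in (5) is not the minimum. So we are done unless the third entry is strictly smallest.

In that case $m^{1/d}<n<m^{(d-2q)/d}$, so $d\ge4$ and $2k+1\le2d-1$. The second bound in (6) and (7) give weight at most $\Lambda n^{1/2}m^{(2k+1)/(2d)}=\Lambda B\theta$. ∎

## B. Proof of Lemma 1.2

We use local interpolation with one extra random point, as in stochastic quadrature [14]. We also use the fact that a hyperplane cuts few cells of a partition, which underlies discrepancy bounds such as [15]. We apply these ideas first to the collocation points. We then apply them to the measurements, within the random class of functions that already satisfy the collocation constraints.

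### Random stencils

In $[0,1]^{d'}$, fix small disjoint cubes $S_1,\dots,S_M$ around a unisolvent set for polynomials of degree less than $N$. Choose them so small that any selection of one point from each is unisolvent, with uniformly bounded Lagrange polynomials. Let $S_0=[0,1]^{d'}$.

Divide the unit cube into cells $Q$ of side $\ell$. A *stencil* consists of independent points $y_{Q,j}$, $0\le j\le M$, each uniform in the scaled copy of $S_j$ in $Q$. Let $I_Q$ denote interpolation at $y_{Q,1},\dots,y_{Q,M}$, and put
$$D_Q\varphi=(\varphi-I_Q\varphi)(y_{Q,0}).$$
The symbols $\varepsilon_Q$, $\varepsilon_R$ and $\varepsilon_i$ denote independent random signs.

**Lemma B.1** *For a fixed compact class $\mathcal F$ of continuous functions containing zero,*
$$\mathbb E\sup\{\|\varphi\|_{L^1}:\varphi\in\mathcal F,\ \varphi=0\text{ on the stencil}\}\le8\,\mathbb E\sup_{\varphi\in\mathcal F}\Big|\ell^{d'}\sum_Q\varepsilon_QD_Q\varphi\Big|.$$

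*Proof.* Put $S(\varphi)=\ell^{d'}\sum_Q|D_Q\varphi|$ and $W=\sup_{\mathcal F}|S-\mathbb ES|$. Define $S'$ and $W'$ by resampling only the points $y_{Q,0}$, and let $\mathbb E'$ average over the new points. If $\varphi$ vanishes on the stencil, then $S(\varphi)=0$, so $(\mathbb ES)(\varphi)\le W$. Also $I_Q\varphi=0$, so
$$\|\varphi\|_{L^1}=\mathbb E'S'(\varphi)\le(\mathbb ES)(\varphi)+\mathbb E'W'\le W+\mathbb E'W'.$$
The left side of the lemma is thus at most $2\mathbb EW$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] each contribute another factor of two. ∎

Set $\eta=1/\lfloor m^{1/d}/\log^2m\rfloor$ and $H=1/\lfloor n^{1/d}/\log^2n\rfloor$, so that $\eta\le H$ for large $n_0$. We use three finite families of smoothly embedded closed cubes, which we call charts:

- charts covering $\bar\Omega$ and contained in it, with stencils of collocation points at mesh $\eta$;
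- charts covering $\partial\Omega$, with stencils of boundary points at mesh $\eta$, when $d\ge2$;
- ordinary cubes in $\Omega$ covering $\bar U$, with stencils of measurement points at mesh $H$.

Cells are identified with their images, and interpolation is done in chart coordinates.

To extract a stencil, extend the relevant sample to an infinite independent sequence. Thin it randomly so that the retained points are uniform in chart coordinates. Let $y_{Q,j}$ be the first retained point in the required subcube whose index is congruent to $j$ modulo $M+1$. These points have the required joint law, and the three families are independent. All stencil points belong to the actual samples except with probability
$$Cme^{-c\log^2m}+Cne^{-c\log^2n},$$
which is below $\delta/4$ for large $n_0$.

### Distance to the expert

Let $\mathcal D$ consist of the neurons and $Jv$. Let $\mathcal E$ be the set of all $e$ in the closed absolutely convex hull of $\mathcal D$ in $C^q(\bar\Omega)$ such that $\mathcal Ae=0$ on the collocation stencils and $e_0=0$ on the boundary stencils. For $d=1$ the last condition is $e_0(\pm1)=0$.

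The class $\mathcal E$ is independent of the measurements. When the stencils lie in the samples, every zero-loss network satisfies
$$\frac{h-Jv}{1+\|h\|}\in\mathcal E.\tag{8}$$

Neurons depend Lipschitz continuously on $(\omega,\beta)$ in the $C^q$ norm. Thus $\mathcal D$ has nets of polynomial size at every inverse-polynomial accuracy. For fixed linear functionals $\mu_i$ whose norms sum to at most $m^C$, Hoeffding's inequality and a union bound give
$$\mathbb E\sup_{\sigma\in\mathcal D}\Big|\sum_i\varepsilon_i\mu_i(\sigma)\Big|\lesssim\sup_{\sigma\in\mathcal D}\Big(\sum_i\mu_i(\sigma)^2\Big)^{1/2}+m^{-10}.\tag{9}$$
The left side is unchanged on passing to the closed absolutely convex hull. The last term will be negligible, because $B$ and $B\theta$ are at most $m^4$.

Call a cell *cut* by a neuron $\sigma$ if it meets the hyperplane $\omega\cdot x+\beta=0$. The function $Jv$ cuts no cells. At most $C\eta^{1-d}$ collocation cells are cut, and
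$$\|\mathcal A\sigma-I_Q\mathcal A\sigma\|_{L^\infty(Q)}\le\begin{cases}C\eta^\nu,&Q\text{ cut},\\ C\eta^N,&\text{otherwise}.\end{cases}\tag{10}$$
A hyperplane meets $\partial\Omega$ in a sphere of radius at most one, so at most $C\eta^{2-d}$ boundary cells are cut. The interpolation error of $\sigma_0$ is $O(\eta^k)$ on these cells and $O(\eta^N)$ on the others. Lemma B.1 and (9), applied to each chart and component, give
$$\mathbb E\sup_{e\in\mathcal E}\Big(\|\mathcal Ae\|_{L^1(\Omega)}+\|e_0\|_{L^1(\partial\Omega)}\Big)\lesssim\eta^{\frac{d+1}2+\nu}+\eta^{\frac d2+k}\lesssim\frac1B.\tag{11}$$

We use the following classical estimates for the Green function $G$ of a uniquely solvable smooth elliptic Dirichlet problem [17]. For $x\ne y$, put $j=2-d-|\alpha|-|\alpha'|$. Then $|\partial_x^\alpha\partial_y^{\alpha'}G(x,y)|$ is at most $C|x-y|^j$ if $j<0$, at most $C\log(4/|x-y|)$ if $j=0$, and at most $C$ if $j>0$. For $d=1$ these bounds are elementary.

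With $P$ the Poisson kernel, Green's formula takes the form
$$e_0(x)=\int_\Omega K(x,y)\cdot\mathcal Ae(y)\,dy+\int_{\partial\Omega}P(x,y)e_0(y)\,dS(y).\tag{12}$$
For $q=2$, the kernel is $K=G$. For $q=1$, write $\mathcal Ae=(g,g_0)$. Then
$$Le_0=g_0+b\cdot g-\sum_{i,j}a_{ij}\partial_ig_j.$$
One integration by parts, using $G(x,\cdot)=0$ on $\partial\Omega$, gives (12), with $K$ a smooth-coefficient combination of $G$ and $\nabla_yG$. The formula extends from smooth $e$ to $C^q$ by density.

Both kernels are integrable in $x$, uniformly in $y$. Hence (11) gives $\mathbb E\sup_{\mathcal E}\|e_0\|_{L^1(\Omega)}\lesssim1/B$. Together with (8) and Markov's inequality, this proves the first inequality in (2).

### The two-scale estimate

Fix a measurement cube. Denote its cells by $R$, the stencil points in $R$ by $X_R$, and their union by $X$. Put $T\varphi=H^d\sum_R\varepsilon_RD_R\varphi$.

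**Lemma B.2** *Averaging over all stencils and signs,*
$$\mathbb E\sup_{e\in\mathcal E}|Te_0|\lesssim\frac1{B\theta}.$$

*Proof.* By (5), it suffices to bound the left side, up to logarithms, by
$$\rho=\eta^{\frac{d+1}2+\nu}H^q+\eta^kH^d+\eta^{k+\frac12}H^{d/2}.$$

*Reductions.* If $(d,q)=(1,2)$, then $|D_Re|\le CH\int_R|e''|$. Since $e(\pm1)=0$, formula (12) gives $\|e\|_{C^1}\le C\|Le\|_{L^1}$, and hence $\|e''\|_{L^1}\le C\|Le\|_{L^1}$. Now (11) gives the bound $H^2/B$, as required.

Assume from now on that $d\ge q$. With the decreasing function $\Gamma(r)=r^{q-d}\log(4/r)$, we have
$$|\partial_x^\alpha K(x,y)|\le C|x-y|^{-|\alpha|}\,\Gamma(|x-y|).\tag{13}$$
On the measurement cube, the boundary integral in (12) has $C^N$ norm at most $C\|e_0\|_{L^1(\partial\Omega)}$. By (11), its contribution is $\lesssim H^N/B\lesssim\rho$.

The expected number of points of $X$ within distance $s$ of a hyperplane is at most $CsH^{-d}$. Apply Chernoff's bound to a polynomial net of slabs. Except with probability $m^{-20}$, we obtain
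$$\#\{x\in X:\operatorname{dist}(x,\Pi)\le s\}\lesssim1+sH^{-d}\tag{14}$$
for all hyperplanes $\Pi$ and all $s\ge\eta$. Since $|Te_0|\le C$ always, we may condition on an $X$ satisfying (14).

Partition $\Omega$ into finitely many measurable pieces, each contained in one collocation chart. It suffices to treat one piece. Put $\phi_R(y)=H^dD_RK(\cdot,y)$ on that piece, and zero elsewhere. We must bound
$$\sum_R\varepsilon_R\int\phi_R\cdot\mathcal Ae=\sum_{R,Q}\varepsilon_R\int_Q\phi_R\cdot(\mathcal Ae-I_Q\mathcal Ae),\tag{15}$$
where $Q$ runs over the cells of the chart. The equality holds because $I_Q\mathcal Ae=0$ for $e\in\mathcal E$. Call $(R,Q)$ *near* if $\operatorname{dist}(Q,X_R)\le\eta$, and *far* otherwise.

*Near pairs.* Each $R$ has boundedly many near cells $Q$, and (13) gives $\int_Q|\phi_R|\lesssim H^d\eta^q$ for each of them. If one of these cells is cut, then $X_R$ has a point within $C\eta$ of the hyperplane. By (14), this happens for $\lesssim1+\eta H^{-d}$ cells $R$.

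Condition on the collocation stencil and apply (9) to the signs $\varepsilon_R$. By (10), the near pairs contribute
$$\lesssim H^d\eta^{q+\nu}(1+\eta H^{-d})^{1/2}+H^{d/2}\eta^{q+N}\lesssim\rho.$$

*Far pairs.* On each $Q$, define
$$\psi=\sum_{R:\,(R,Q)\text{ far}}\varepsilon_R\phi_R,\qquad s_Q=\min\{H,\max\{\eta,\operatorname{dist}(Q,X)\}\}.$$
Let $y\in Q$. If $\operatorname{dist}(y,R)\ge H$, polynomial reproduction and (13) give
$$|\phi_R(y)|\le CH^d\,\Gamma(H)\big(H/\operatorname{dist}(y,R)\big)^N.$$
These terms sum to at most $CH^d\Gamma(H)$, because $N>d$. Boundedly many far terms remain, and each is at most $CH^d\Gamma(s_Q)$. Thus, for every choice of signs,
$$\|\psi\|_{L^\infty(Q)}\lesssim H^ds_Q^{q-d}.\tag{16}$$

Condition on the signs $\varepsilon_R$ and on this chart's points $y_{Q,j}$ with $j\ge1$. With $\operatorname{Jac}$ the Jacobian of the chart, define the linear functionals
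$$\xi_Q(e)=\eta^d\,(\operatorname{Jac}\,\psi)(y_{Q,0})\cdot D_Q\mathcal Ae.$$
They are independent, with means $\int_Q\psi\cdot(\mathcal Ae-I_Q\mathcal Ae)$, and they vanish on $\mathcal E$. On $\mathcal E$, the far part of (15) therefore equals $\sum_Q(\mathbb E\xi_Q-\xi_Q)(e)$.

This expression is linear in $e$, so its supremum in absolute value is at most the supremum over $\mathcal D$. Symmetrization, (9), (10) and (16) bound its expectation, up to logarithms, by $V^{1/2}$, where
$$V=\eta^{2d+2\nu}H^{2d}\sup_{\sigma}\sum_{Q\text{ cut by }\sigma}s_Q^{2q-2d}+H^{2d}\eta^{2q+2N-d}.$$
The last term accounts for the uncut cells and is at most $\rho^2$.

For $s=2^j\eta\le H$, the number of cut cells with $s\le s_Q<2s$ is
$$\lesssim(1+sH^{-d})(s/\eta)^{d-1}.$$
Indeed, if $2s\le H$, each such cell lies within $2s$ of a point of $X$ that is within $Cs$ of the hyperplane. These points are counted by (14), and each accounts for at most $C(s/\eta)^{d-1}$ cut cells. If $2s>H$, the bound follows from the total count $C\eta^{1-d}$.

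The first term of $V$ is therefore
$$\lesssim\eta^{d+1+2\nu}\sum_s\big(H^{2d}s^{2q-d-1}+H^ds^{2q-d}\big).$$
There are $O(\log m)$ scales, and each power of $s$ is largest at $s=\eta$ or $s=H$. Including the prefactor, the value at $s=\eta$ is $H^{2d}\eta^{2k}+H^d\eta^{2k+1}$. The value at $s=H$ is at most $2\eta^{d+1+2\nu}H^{2q}$. Hence $V\lesssim\rho^2$. ∎

### Distance to the truth

Let $\rho_1=\mathbb E\sup_{\mathcal E}|Te_0|+1/(B\theta)$, a deterministic number, and define
$$\mathcal F=\{e_0/\rho_1+tH^{-N}w:\ e\in\mathcal E,\ |t|\le1\}.$$
Since $w$ is smooth, $|Tw|\le CH^N$. Hence $\mathbb E\sup_{\mathcal F}|T\varphi|\le C$.

The class $\mathcal F$ is independent of $X$, so Lemma B.1 applies conditionally on it. After averaging, Markov's inequality and a union bound over the measurement cubes give the following with probability at least $1-\delta/4$. On each cube, every member of $\mathcal F$ that vanishes on $X$ has $L^1$ norm at most $C/\delta$.

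Let $h$ have zero loss. By (8), $h_0-u=(1+\|h\|)e_0+w$ for some $e\in\mathcal E$. Since $\mathcal E$ is absolutely convex,
$$\frac{h_0-u}{(1+\|h\|)\rho_1+H^N}\in\mathcal F,$$
and this function vanishes on $X$. Lemma B.2 gives $\rho_1\lesssim1/(B\theta)$, and $H^N\le Cn^{-q/d}$. Summing over the cubes that cover $U$ proves the second inequality in (2). ∎
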